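# Eigenvector Expansions of Every Order for Generalized Laplacian Matrices, with Asymptotic Normality down to Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral embeddings of a network are often computed from a generalized Laplacian $L^{-\alpha}AL^{-\alpha}$, whose entries are dependent through the degrees. Fan, Fan, Lv, Yang and Yu (2025) proved a first-order entrywise expansion of its spiked eigenvectors for degrees $\gg(\log n)^8$. Their central limit theorems for eigenvalues and eigenvector projections need degrees $\gg\sqrt n$ and a signal-to-noise ratio $g\gg n^{1/4}$, and they left the distribution of the higher-order terms open. We prove an expansion of every order once $g$ exceeds a constant. It holds for all $\alpha\ge0$ at logarithmic degree, and for regularized networks with $\alpha\ge1/2$ at bounded degree. The rank of the mean matrix is unrestricted. In every deterministic direction, the remainder after $m$ terms has standard deviation at most $Cn^{-1/2}(C/g)^{m+1}$. Under delocalization, all terms of the eigenvalue and eigenvector expansions are jointly asymptotically Gaussian, even when both the degrees and $g$ stay bounded.

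*Running title*: Expansions of every order

## 1 Introduction

A spectral embedding represents each node of a network by its coordinates in a few eigenvectors. Since raw degrees can dominate these coordinates, the adjacency matrix $A$ is usually normalized first. A flexible choice is
$$X=L^{-\alpha}AL^{-\alpha},$$
where $L$ is the diagonal matrix of regularized degrees. Inference from the embedding then requires the sampling distribution of the eigenvectors of $X$. The difficulty is that $L$ and $A$ are built from the same edges.

For $\alpha=1/2$, Tang and Priebe (2018) proved entrywise central limit theorems (CLTs) in random dot product graphs, and Ke and Wang (2022) proved entrywise bounds under severe degree heterogeneity. The work closest to ours is Fan, Fan, Lv, Yang and Yu (2025), cited below as FFLYY, which treats every $\alpha>0$. Write $g$ for the eigengap divided by the size of the noise. Their main theorem (Theorem 3) expands each eigenvector entry to first order, for a low-rank mean, degrees $\gg(\log n)^8$ and $g\to\infty$.

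Their CLTs for eigenvalues and general projections (Corollaries 2 and 3) need $g\gg n^{1/4}$ and degrees $\gg\sqrt n$. The reason is that a remainder containing a fixed power of $1/g$ must be smaller than a fluctuation containing $n^{-1/2}$. In the remark after their Corollary 3, FFLYY identify the distribution of the higher-order terms as the obstacle to weaker conditions, and leave it open.

This paper extends their main theorem to every order and determines these distributions. There are three contributions.

First, Theorem 1 gives an entrywise expansion whose error decays geometrically in the order. It needs only that $g$ exceed a constant, and it reaches bounded degree for regularized networks with $\alpha\ge1/2$. Its first-order case recovers the formula of FFLYY with a smaller remainder (Corollary 1).

Second, Theorem 2 shows that in every direction the remainder fluctuates only by $n^{-1/2}$ times the bound on its norm. Higher-order terms can thus shift the mean by much more than the standard deviation while adding little variance. This gives CLTs with explicit variances when $g\to\infty$ arbitrarily slowly (Corollary 2).

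Third, Theorem 3 shows that under delocalization the terms of all orders are jointly asymptotically Gaussian. It yields CLTs for the eigenvalue and for projections at fixed $g$ and bounded degree, and it covers the overlap with the population eigenvector (Corollary 3).

More is known when the noise entries are independent, that is, for $\alpha=0$. Abbe et al. (2020) gave first-order entrywise expansions, Xie and Zhang (2024) second-order ones, and Tang and Cape (2025) allowed infinite rank. Fan, Fan, Han and Lv (2022) gave high-order expansions and CLTs for diverging spikes. Eigenvalue CLTs centered at the mean, at polylogarithmic degree, appear in Erdős et al. (2013) and Chakrabarty et al. (2020). At bounded degree, Le et al. (2017) proved norm concentration of the regularized Laplacian. Stephan and Zhu (2025) and Dong and McKenzie (2026) studied first-order behavior and recovery for the related Bethe Hessian. We know of no earlier expansion of every order with fluctuation bounds for $\alpha>0$, nor of a CLT for Laplacian spikes at bounded degree.

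Section 2 sets up the model and Section 3 states the results. Section 4 describes the method, Section 5 gives an application, and Section 6 discusses the limitations. The proofs are in the Supplementary Material.

## 2 Model setting

Let $A=H+W$ be a symmetric $n\times n$ matrix with $H=\mathbb EA$. The entries $W_{ij}$, $i\le j$, are independent, with variances $s_{ij}$. Put $d_i=\sum_jA_{ij}$, $\bar d=n^{-1}\sum_id_i$, and
$$L=\operatorname{diag}(d_i+\tau_i\bar d+\lambda_i),\qquad \Lambda=\mathbb EL .$$

**Definition 1.** Fix $\alpha\ge0$ and $C_0\ge1$. The generalized Laplacian and its population version are
$$X=L^{-\alpha}AL^{-\alpha},\qquad B=\Lambda^{-\alpha}H\Lambda^{-\alpha}.$$
We require, for some $\theta=\theta_n\in(0,1]$ and all $i,j$:

1. $|W_{ij}|\le C_0$ and $s_{ij}\le C_0\theta$;
2. $0\le H_{ij}\le C_0\theta$;
3. $0\le\tau_i\le C_0$, $0\le\lambda_i\le C_0n\theta$ and $\Lambda_i>0$.

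Degree heterogeneity, effective sparsity and the noise scale are measured by
$$\beta=\min\Big\{1,\min_i\frac{\Lambda_i}{n\theta}\Big\},\qquad q=\beta\sqrt{n\theta},\qquad \nu=(n\theta)^{1/2-2\alpha}\beta^{-1-2\alpha}.$$
We allow $\beta\to0$. All comparisons with FFLYY refer to the case $\beta\asymp1$, where $q$ has the order of their parameter $q$.

**Remark 1.** FFLYY replace boundedness by $\mathbb E|W_{ij}|^r\le C_0^r\theta$ for $3\le r\le\xi=(\log n)^{1+a_0}$. That case reduces to ours. Set $W_{ij}$ to zero when its modulus exceeds $eC_0$. The result has mean $\mu=O(\theta e^{-\xi})$. Then replace it by $-\operatorname{sgn}\mu$ with probability $|\mu|/(1+|\mu|)$. The new entries are centered, satisfy condition 1 with a larger constant, and all agree with the old ones with probability $1-O(n^2e^{-\xi})$.

Condition 2 is stronger than their bound on the row sums of $H$. For networks with edge probabilities at most $1/2$ it follows from their variance bound, since $H_{ij}\le2s_{ij}$.

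We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_i$ for the coordinate vectors. An arbitrary $p\ge10$ is fixed throughout. The constants $C$ and $C_1$ depend only on $\alpha,C_0,p$ unless another dependence is indicated, and $n$ is sufficiently large.

## 3 Expansions of every order for latent embeddings

### 3.1 Technical conditions and preparation

Write $B=\sum_{j=1}^n\delta_jv_jv_j^T$. Fix $k$ and abbreviate $(\delta,v)=(\delta_k,v_k)$. Define
$$\gamma=\min\Big\{|\delta|,\ \min_{j\ne k}|\delta_j-\delta|\Big\},\qquad g=\frac\gamma\nu,\qquad Q=\sum_{j\neq k}\frac{v_jv_j^T}{\delta-\delta_j}.$$

**Assumption 1.** For a sufficiently large constant $C_1$, we have $g\ge2C_1$, and one of the following holds.

- **(a)** $q^2\ge C_1\log n$.
- **(b)** $\alpha\ge1/2$, the entries of $A$ are Bernoulli, and $\tau_i\mathbb E\bar d+\lambda_i\ge n\theta/C_0$ for all $i$.

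Case (b) permits bounded expected degrees. Entrywise errors will be measured by
$$\ell^2=\max_i\sum_j\Big(\frac{\gamma\,\delta_j}{\delta\max\{|\delta_j-\delta|,\gamma\}}\Big)^2v_j(i)^2 .$$
Let $K=\operatorname{rank}B$, and let $\|V\|_{\max}$ be the largest $|v_j(i)|$ with $\delta_j\neq0$. The weight in parentheses equals $1$ for $j=k$, and its modulus is always at most $\min\{2,|\delta_j/\delta|\}$. Each row of $B$ has norm at most $C_0q\nu/\sqrt n$. Hence
$$n^{-1/2}\le\|v\|_\infty\le\ell\le\min\Big\{2\sqrt K\|V\|_{\max},\ \frac{C_0q\nu}{|\delta|\sqrt n}\Big\}.\tag{1}$$

Put $\mathcal E=X-B$. The terms of our expansion are the Rayleigh–Schrödinger coefficients (Kato, 1966). They start from $v^{(0)}=v$ and $\delta^{(0)}=\delta$, and for $l\ge1$ satisfy
$$\begin{aligned}\delta^{(l)}&=v^T\mathcal Ev^{(l-1)}-\sum_{j=1}^{l-1}\delta^{(j)}v^Tv^{(l-j)},\\ v^{(l)}&=Q\Big(\mathcal Ev^{(l-1)}-\sum_{j=1}^{l-1}\delta^{(j)}v^{(l-j)}\Big)-\frac v2\sum_{j=1}^{l-1}(v^{(j)})^Tv^{(l-j)}.\end{aligned}\tag{2}$$
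In particular $\delta^{(1)}=v^T\mathcal Ev$, $v^{(1)}=Q\mathcal Ev$ and $v^Tv^{(2)}=-\frac12\|Q\mathcal Ev\|^2$.

**Lemma 1.** *Under Assumption 1 there is an event $\Omega$, with $\mathbb P(\Omega^c)\le n^{-p}$, on which $L$ is positive definite and $X$ has exactly one eigenvalue $\hat\delta$ within $\gamma/2$ of $\delta$. Let $\hat v$ be its unit eigenvector with $\hat v^Tv>0$, and set*
$$r_m=\hat v-\sum_{l=0}^mv^{(l)},\qquad \varrho_m=\hat\delta-\sum_{l=0}^m\delta^{(l)} .$$
*On $\Omega$, $\|r_m\|+|\varrho_m|/\gamma\le C(C_1/g)^{m+1}$ for all $m\ge0$.*

The event $\Omega$ is specified in Section B. We write $\mathbb E_\Omega$, $\operatorname{var}_\Omega$ and $\operatorname{sd}_\Omega$ for moments conditional on it.

### 3.2 Main results

**Theorem 1.** *Let Assumption 1 hold.*

*1) For all $m\ge0$,*
$$\max_i\big(\mathbb E_\Omega|r_m(i)|^p\big)^{1/p}\le C\ell\,(C_1/g)^{m+1}.$$

*2) Let $\eta=1+(\log n)/q$. If $g\ge2C_1\eta$, then with probability at least $1-2n^{-p}$, simultaneously for all $m\ge0$,*
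$$\|r_m\|_\infty\le C\Big(\ell+\sqrt{\tfrac{\log n}n}\Big)(C_1\eta/g)^{m+1}.$$

The constants do not depend on $m$, so the order may grow with $n$. The case $m=1$ can be put in the form used by FFLYY.

**Corollary 1.** *Let Assumption 1 hold with $q\ge\log n$ and $g\ge4C_1$. With probability $1-O(n^{-p})$, uniformly in $i$,*
$$\hat v(i)=\Big(\frac{\Lambda_i}{L_i}\Big)^{\alpha}v(i)+\frac1{\delta L_i^\alpha}\sum_jW_{ij}\Lambda_j^{-\alpha}v(j)+O\Big(\frac{\ell+\sqrt{(\log n)/n}}{g^2}+\frac{\ell\log n}{gq}\Big).\tag{3}$$

Theorem 3 of FFLYY assumes $q\gg(\log n)^4$, $g\to\infty$, $\gamma\asymp|\delta|$, and restrictions on $K$ and $\|V\|_{\max}$. Its remainder is
$$\|V\|_{\max}\Big(\frac{\sqrt K}g+\frac{K\xi}q\Big)\Big(\frac1g+\frac\xi q\Big)+\frac{\xi}{g\sqrt n}\Big(\frac1g+\frac\xi q\Big),$$
which dominates the remainder in (3) by (1). They use a number $t_k=\delta(1+O(g^{-2}))$ in place of $\delta$. By Bernstein's inequality, this change is absorbed in the remainder of (3).

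The next theorem controls all directions. It has no logarithmic factor and does not involve $\ell$ or $K$.

**Theorem 2.** *Under Assumption 1, for every $m\ge0$ and every deterministic unit vector $u$,*
$$\operatorname{sd}_\Omega(u^Tr_m)+\gamma^{-1}\operatorname{sd}_\Omega(\varrho_m)\le\frac C{\sqrt n}\Big(\frac{C_1}g\Big)^{m+1}.$$

To describe the leading variance, put $Z=\Lambda^{-1}(L-\Lambda)$. The part of $\mathcal E$ that is linear in $W$ is
$$\mathcal E_1=\Lambda^{-\alpha}W\Lambda^{-\alpha}-\alpha(ZB+BZ).$$
For a vector $x$, let $\psi_i=v(i)\{\delta x(i)+(Bx)(i)\}/\Lambda_i$. Then $\sigma(x)^2:=\operatorname{var}(x^T\mathcal E_1v)$ equals
$$\sum_{i\le j}\frac{s_{ij}}{(1+\mathbf 1_{i=j})^2}\Big\{\frac{x(i)v(j)+x(j)v(i)}{(\Lambda_i\Lambda_j)^\alpha}-\alpha\Big(\psi_i+\psi_j+\frac2n\sum_l\tau_l\psi_l\Big)\Big\}^2.\tag{4}$$

**Corollary 2.** *Under Assumption 1, for every deterministic unit vector $u$,*
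$$\operatorname{sd}_\Omega(u^T\hat v)=\sigma(Qu)+O\Big(\frac1{g^2\sqrt n}\Big),\qquad \operatorname{sd}_\Omega(\hat\delta)=\sigma(v)+O\Big(\frac{\nu}{g\sqrt n}\Big).\tag{5}$$
*Moreover,*
$$\frac{u^T\hat v-\mathbb E_\Omega u^T\hat v}{\sigma(Qu)}\xrightarrow{d}N(0,1)\quad\text{if }\ g^2\sqrt n\,\sigma(Qu)\to\infty,$$
$$\frac{\hat\delta-\mathbb E_\Omega\hat\delta}{\sigma(v)}\xrightarrow{d}N(0,1)\quad\text{if }\ g\sqrt n\,\sigma(v)/\nu\to\infty .$$

The natural orders are $\sigma(Qu)\asymp(g\sqrt n)^{-1}$ and $\sigma(v)\asymp\nu/\sqrt n$; see Section 5. At these orders both conditions reduce to $g\to\infty$. By Lemma 1, the centerings can be computed to any accuracy from the means of the terms in (2). Finitely many terms suffice when $g\ge n^c$ for some $c>0$.

We now turn to the distribution of the higher-order terms. Call a sequence $Y$ of real random variables with bounded variance *asymptotically Gaussian* if, for each real $\lambda$,
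$$\mathbb E_\Omega e^{\mathrm i\lambda(Y-\mathbb E_\Omega Y)}-e^{-\lambda^2\operatorname{var}_\Omega(Y)/2}\to0 .$$

**Theorem 3.** *Let Assumption 1 hold, let $\ell\le n^{-1/2+o(1)}$, and fix $c>0$. Take a fixed finite collection of variables of the forms*
$$\sqrt n\,g^mu^Tv^{(m)},\qquad \sqrt n\,g^m\delta^{(m)}/\gamma,\qquad \sqrt n\,g^{m+1}u^Tr_m,\qquad \sqrt n\,g^{m+1}\varrho_m/\gamma,$$
*where each $m$ is fixed and each $u$ is a deterministic unit vector with $\|u\|_\infty\le n^{-c}$. Every linear combination of them with bounded deterministic coefficients is asymptotically Gaussian.*

By (1), the condition on $\ell$ is automatic when $q=n^{o(1)}$. It also holds when $K$ and $n\|V\|_{\max}^2$ are $n^{o(1)}$. The direction $u=v$ is allowed.

**Corollary 3.** *Under the conditions of Theorem 3, each of $\hat\delta$, $u^T\hat v$ and $v^T\hat v$, centered by $\mathbb E_\Omega$ and divided by $\operatorname{sd}_\Omega$, converges in law to $N(0,1)$, provided that its standard deviation is at least a constant multiple of $\nu n^{-1/2}$, $g^{-1}n^{-1/2}$ and $g^{-2}n^{-1/2}$, respectively. The first two standard deviations satisfy (5), and*
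$$\operatorname{sd}_\Omega(v^T\hat v)=\tfrac12\operatorname{sd}_\Omega\big(\|Q\mathcal Ev\|^2\big)+O(g^{-3}n^{-1/2}).$$

**Remark 2.** FFLYY state their projection results for $u^T(L/\Lambda)^{-\alpha}\hat v$, because its fluctuations have a simpler form. Our results concern $u^T\hat v$ itself.

**Remark 3.** The delocalization of $u$ cannot be dropped from Theorem 3. At bounded degree, node $i$ is isolated with probability bounded away from zero, and then $\hat v(i)=0$. This atom rules out a nondegenerate normal limit for $u=\mathbf e_i$.

## 4 Technical innovations

We embed $X$ in the analytic family $B+gt\mathcal E$, with $X$ at $t=1/g$, and estimate the resolvent on a circle $|t|=\epsilon$ of constant radius. Cauchy's formula turns one estimate on this circle into estimates for every order. The method uses only $\|\mathcal E\|=O(\nu)$, and never needs $L/\Lambda$ to be uniformly close to the identity. This is why bounded degrees are accessible.

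The variance is bounded by the Efron–Stein inequality. The idea that a perturbation remainder concentrates around its mean comes from Koltchinskii and Lounici (2016). Combining Efron–Stein with delocalization comes from Lugosi et al. (2020). Normalization creates a further term, in which two resolvent vectors are evaluated at the same node. A supremum bound would lose a diverging factor there, so we prove a closed inequality for their mixed fourth moment. The leave-one-out step adapts the degree decoupling of Ke and Wang (2022) and FFLYY.

For normality we use a discrete form of the second-order Poincaré inequality of Chatterjee (2009), derived from a covariance identity as in Chatterjee (2008). At bounded degree, the effect of one edge cannot be linearized. We show that the exact second difference is a kernel that factors through a bounded matrix, plus a kernel controlled by a Schur test.

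## 5 An application to sparse block models

Take two equal communities, with $H_{ij}=a/n$ within them and $H_{ij}=b/n$ between them, where $a/2\le b<a=o(n)$. Let $\alpha\ge1/2$, $\tau_i=1$ and $\lambda_i=0$. Then case (b) holds with $\theta=a/n$ and $C_0=2$. For the community eigenvector, $g\asymp(a-b)/\sqrt a$ and $\ell\asymp n^{-1/2}$.

Let $u$ be a unit vector with $\|u\|_\infty\le n^{-c}$ that sums to zero on each community. An example is the contrast between two large groups of nodes, under the null hypothesis that they lie in the same community. With $r=(a-b)/(a+b)$, formula (4) gives
$$n\,\sigma(v)^2\sim\frac{a(1-2\alpha r)^2+b(1+2\alpha r)^2}{(a+b)^{4\alpha}},\qquad n\,\sigma(Qu)^2\sim\frac{2\{a(1-\frac{\alpha r}2)^2+b(1+\frac{\alpha r}2)^2\}}{(a-b)^2}.$$
These have orders $\nu^2$ and $g^{-2}$. Also $\mathbb E_\Omega u^T\hat v=0$ exactly, since the model and $\Omega$ are invariant under permutations within the communities.

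By (5) and Corollary 3, both $\hat\delta$ and $u^T\hat v$ are asymptotically normal whenever $(a-b)^2\ge C(\alpha)\,a$. This includes fixed $a$ and $b$. In this model, Corollaries 2 and 3 of FFLYY require $(a-b)^2\gg a\sqrt n$.

## 6 Discussions

We have obtained expansions of every order, and their Gaussian limits, at constant signal-to-noise ratio and down to bounded degree. Several limitations remain. The constant $C_1$ is not the sharp threshold for an outlier. We treat simple eigenvalues, bound $H$ entrywise, and have not optimized the dependence on $\beta$. At fixed $g$ the centering and the variance are given by convergent series rather than closed formulas, and estimating them from one network is a separate problem.

---

# Supplementary Material

## A The rescaled model

From now on we divide $X,B,\mathcal E,\mathcal E_1$ and their eigenvalues by $\nu$. Thus $\gamma=g$ and $\|Q\|\le1/g$. Coordinates of vectors, including $v$, are written as subscripts. Put
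$$\omega=\frac W{\sqrt{n\theta}},\qquad \bar\omega=\frac1n\sum_{i,j}\omega_{ij},\qquad \zeta_i=\frac{\beta n\theta}{\Lambda_i}\in(0,1].$$
Then $X=S(B+\overline W)S$, where
$$\overline W_{ij}=\beta(\zeta_i\zeta_j)^\alpha\omega_{ij},\qquad S=(I+Z)^{-\alpha},\qquad Z_i=\frac{\zeta_i}q\Big(\sum_j\omega_{ij}+\tau_i\bar\omega\Big).\tag{A.1}$$
Definition 1 and (1) give
$$\mathbb E\omega_{ij}^2\le\frac{C_0}n,\qquad|\omega_{ij}|\le\frac{C_0}q,\qquad|B_{ij}|\le\frac{C_0q}n,\tag{A.2}$$
$$\|B\mathbf e_i\|\le\frac{C_0q}{\sqrt n},\qquad g\le|\delta|\le\|B\|\le C_0q,\qquad\|v\|_\infty\le\ell\le\frac{C_0q}{|\delta|\sqrt n}.\tag{A.3}$$
Taking $C_1\ge C_0$, we have $g\ge1$ and $1\le q\le\sqrt n$.

Let $c_*=1/(6C_0^3)$. Choose a smooth positive function $\varphi$ that equals $(1+x)^{-\alpha}$ for $1+x\ge c_*$ and is constant for $x\le-1$. Then $\varphi\le C$ and $|\varphi'|+|\varphi''|\le C\varphi$. We redefine $S_i=\varphi(Z_i)$. This defines $X$ for every $\omega$ and will change nothing on $\Omega$.

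We also use *frozen models*, in which $\bar\omega$ in (A.1) is replaced by a constant $\vartheta\in[-1,1]$.

## B Preliminary estimates and resolvent bounds

### B.1 Preliminary estimates

**Proposition 1.** *For every $r\ge1$ there is a constant $M=M(r)$ such that, with probability at least $1-n^{-r}$,*
$$\|S\overline WS\|\le M,\qquad\|\omega\mathbf 1\|\le M\sqrt n.\tag{B.1}$$
*Also $\min_i(1+Z_i)\ge c_*$ with probability at least $1-n^{-p-1}$.*

Let $\Omega$ be the intersection of these two events, with $r=p+1$. Under (B.1) we have $|\bar\omega|\le M$, and therefore
$$\|S-I\|_F\le C\sqrt n/q,\qquad \|\mathcal E\|=\|(S-I)BS+B(S-I)+S\overline WS\|\le C.\tag{B.2}$$
The second bound uses $\|(S-I)B\|\le\|S-I\|_F\max_i\|B\mathbf e_i\|$. Freezing changes each $S_i$ by a bounded factor under (B.1). So (B.1) and (B.2) hold for the frozen models on the same event, with larger constants.

We use two ways of removing randomness.

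*Removing a row.* Fix $i$ and write $w_j=\omega_{ij}$. Define $\widetilde W$, and $\widetilde S_j$ for $j\ne i$, as $\overline W$ and $S_j$ computed with row and column $i$ of $\omega$ set to zero. Put $\widetilde S_i=1$ and $\widetilde X=\widetilde S(B+\widetilde W)\widetilde S$. This matrix is independent of $w$. The diagonal matrix $J=S\widetilde S^{-1}$ is bounded, and
$$|J_j^{\pm1}-1|\le Cq^{-1}\min\{|w_j|+\|w\|/\sqrt n,\ q^{-1}\}\qquad(j\ne i).\tag{B.3}$$

*Removing an entry.* For a pair $e=\{a,b\}$, possibly with $a=b$, a superscript $0$ means that $\omega_e=\omega_{ab}$ is set to zero. Then
$$|(S_j/S_j^0)^{\pm1}-1|\le Cq^{-1}|\omega_e|(\mathbf 1_{j\in e}+n^{-1}).\tag{B.4}$$

On $\Omega$, these bounds give $\|\widetilde S\widetilde W\widetilde S\|\le C$ and $\|\widetilde S-I\|_F\le C\sqrt n/q$, and likewise for the superscript $0$. Hence there is a constant $M'$ such that $\|\mathcal E\|\le M'$ on $\Omega$, and
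$$\Omega\subset\Omega_i:=\{\|\widetilde X-B\|\le M'\},\qquad\Omega\subset\Omega_e:=\{\|X^0-B\|\le M'\}.$$
The events $\Omega_i$ and $\Omega_e$ are independent of the removed variables.

### B.2 Resolvent bounds

Let $\mathcal C$ be the circle $|z-\delta|=g/2$. Let $\epsilon\le1/(8M')$ be a sufficiently small constant, and take $C_1\ge1/\epsilon$. For $z\in\mathcal C$ and $|t|\le\epsilon$, put
$$R=g(z-B)^{-1},\qquad G=g(z-B-gt\mathcal E)^{-1}=\sum_{l\ge0}t^lG_l,\qquad G_l=R(\mathcal ER)^l .$$
These matrices are complex symmetric. We have $\|R\|\le2$, and $\|G\|\le4$ on $\Omega$. Define $\widetilde G$ on $\Omega_i$ and $G^0$ on $\Omega_e$ in the same way.

For a deterministic unit vector $u$, write
$$y=Gu,\qquad\tilde y=\widetilde Gu,\qquad[y]_j=|y_j|+|u_j|+n^{-1/2}.$$
The same bracket is used for $\tilde y$ and $G^0u$. These bracket vectors have norm at most $6$. A prime indicates that $u$ is replaced by $v$.

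The identity $tXy=tBy+g^{-1}(z-B)y-u$ and (A.3) give
$$|t(Xy)_j|\le C(|t|+g^{-1})\big(qn^{-1/2}+|\delta|[y]_j\big).\tag{B.5}$$
The same holds for both modified matrices. The effect of row $i$ is measured by
$$\Xi_i=\Big|\sum_{j\ne i}\overline W_{ij}\widetilde S_j\tilde y_j\Big|+\Big(\sum_jw_j^2[\tilde y]_j^2\Big)^{1/2}+\frac{1+|\sum_jw_j|}{\sqrt n}.$$

The next three results hold uniformly in $z\in\mathcal C$, for the original and the frozen models.

**Lemma 2.** *On $\Omega$, for $|t|\le\epsilon$,*
$$\|y-\tilde y\|\le C(|t|+g^{-1})\Xi_i+C|t||y_i|,\qquad[y]_i\le C(|u_i|+\ell+|t|\Xi_i).$$

**Proposition 2.**

*(a) For $|t|\le\epsilon$, $\max_i\|\mathbf 1_\Omega[y]_i\|_{L^p}\le C(\|u\|_\infty+\ell)$.*

*(b) If $g\ge\eta/\epsilon$, then with probability at least $1-2n^{-p}$, the event $\Omega$ holds and $\|Gv\|_\infty\le C(\ell+\sqrt{(\log n)/n})$ for all $z\in\mathcal C$ and $|t|=\epsilon/\eta$.*

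*(c) For $|t|\le\epsilon$, $\Sigma:=\mathbb E\mathbf 1_\Omega\sum_i[y]_i^2[y']_i^2\le C\ell^2$.*

Lemma 2 and part (a) use only $g\ge1$, (B.1) and $\mathbb P(\Omega^c)\le n^{-p}$. Thus part (a) holds for every larger exponent, on the corresponding event (B.1) and with a smaller $\epsilon$, without any increase in $C_1$.

**Proposition 3.** *For $|t|=\epsilon$, $\operatorname{var}_\Omega(u^TGv)\le C/n$.*

### B.3 Linearization and normal approximation

**Lemma 3.** *For a deterministic unit vector $x$, $\operatorname{var}\{x^T(\mathcal E-\mathcal E_1)v\}\le C/(nq^2)$.*

Let $\mu_e$ be the law of $\omega_e$ and let $\mathcal H=\bigoplus_eL^2(\mu_e)$. For a bounded function $F(\omega)$, write $F^{e\to s}$ for its value with $\omega_e$ replaced by $s$. Define $DF\in\mathcal H$ by $D_eF(s)=F^{e\to s}-F$. Let $\mathcal K$ be the operator on $\mathcal H$ with kernel $\mathcal K_{ee}=0$ and
$$\mathcal K_{eh}(s,s')=F^{e\to s,\,h\to s'}-F^{e\to s}-F^{h\to s'}+F\qquad(e\ne h).$$
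We use four seminorms of $F$:
$$\mathfrak a=(\mathbb E\|DF\|^4)^{1/4},\qquad\mathfrak b=(\mathbb E\|\mathcal K\|^4)^{1/4},$$
$$\mathfrak c=\Big(\sum_e\mathbb E|D_eF(s)|^3\Big)^{1/3},\qquad\mathfrak d=\Big(\sum_h\mathbb E\|\mathcal K_{\cdot h}(\cdot,s')\|_{\mathcal H}^4\Big)^{1/4}.$$
Here $s\sim\mu_e$ and $s'\sim\mu_h$ are independent of $\omega$.

**Lemma 4.** *For real $F$,*
$$\big|\mathbb Ee^{\mathrm i(F-\mathbb EF)}-e^{-\operatorname{var}(F)/2}\big|\le C(\mathfrak a\mathfrak b+\mathfrak c^3+\mathfrak d^2).$$

**Proposition 4.** *Consider the frozen model with $\vartheta=0$, and suppose $\ell\le n^{-1/2+o(1)}$. Fix $l$, and let $F=\sqrt n\,u^TG_lv$ and $\kappa=\|u\|_\infty+\ell$. Uniformly in $z\in\mathcal C$,*
$$\mathfrak a\le n^{o(1)},\qquad\mathfrak b+\mathfrak c^3+\mathfrak d^2\le n^{o(1)}\kappa .$$

## C Proofs of Lemma 1, Theorems 1–3 and Corollaries 1–3

### C.1 Proofs of Lemma 1 and Theorems 1 and 2

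On $\Omega$, the Riesz projection of $B+gt\mathcal E$ for the contour $\mathcal C$ is
$$P(t)=\frac1{2\pi\mathrm ig}\oint_{\mathcal C}G\,dz.$$
Since $\|G-R\|\le8M'|t|$, we have $\|P(t)-vv^T\|\le1/2$. So $P(t)$ has rank one, and the functions
$$\mathsf v(t)=\frac{P(t)v}{(v^TP(t)v)^{1/2}},\qquad\mathsf d(t)=\frac{1}{v^TP(t)v}\cdot\frac1{2\pi\mathrm ig^2}\oint_{\mathcal C}(z-\delta)\,v^TGv\,dz\tag{C.1}$$
are analytic and bounded by $C$ for $|t|\le\epsilon$.

The pair $(\delta+g\mathsf d(t),\mathsf v(t))$ is an eigenpair of $B+gt\mathcal E$, and $\mathsf v(t)^T\mathsf v(t)=1$. At $t=1/g$ it equals $(\hat\delta,\hat v)$. Comparing powers of $t$ in the eigenvalue equation and the normalization shows that its Taylor coefficients are $g^l(\delta^{(l)},v^{(l)})$, as given by (2). Therefore, for $2/g\le\rho\le\epsilon$,
$$(r_m,\ \varrho_m/g)=\frac1{2\pi\mathrm i}\oint_{|t|=\rho}\frac{(\mathsf v(t),\mathsf d(t))}{(gt)^{m+1}(t-1/g)}\,dt.\tag{C.2}$$
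The scalar measure in this integral has total variation at most $2(g\rho)^{-m-1}$.

Taking $\rho=\epsilon$ proves Lemma 1. With Minkowski's inequality and Proposition 2(a) for $u=v$, it also proves part 1 of Theorem 1. Taking $\rho=\epsilon/\eta$ and using Proposition 2(b) proves part 2.

For $|t|=\epsilon$, Proposition 3 shows that $u^TP(t)v$, $v^TP(t)v$ and the normalized integral in (C.1) have conditional standard deviations at most $C/\sqrt n$. They are bounded, and $|v^TP(t)v-1|\le1/2$. So $u^T\mathsf v(t)$ and $\mathsf d(t)$ are Lipschitz functions of them and satisfy the same bound. Applying the seminorm $\operatorname{sd}_\Omega$ to (C.2) proves Theorem 2. ∎

### C.2 Proof of Theorem 3

Constants in this proof may depend on the fixed orders involved.

*Step 1: removing the average degree.* Fix $l$, and let $\Phi(\vartheta)$ be $u^TG_lv$ with $\bar\omega$ replaced by $\vartheta$. Proposition 1 holds for every $r$, and $\|\mathcal E\|\le Cn$ always. So $\|\mathcal E\|$ has bounded moments of every order, in the original and the frozen models. In particular $\sqrt n\,\Phi\mathbf 1_{\Omega^c}\to0$ in $L^2$, and we may ignore the conditioning for these variables.

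Proposition 3 and Cauchy's formula give $\operatorname{var}\Phi(\vartheta)\le C/n$ for $|\vartheta|\le1$, and $\operatorname{var}\Phi(\bar\omega)\le C/n$.

The first two $\vartheta$-derivatives of $S_i$ are $O(S_i/q)$. Hence those of $X$ have norm at most $C\|X\|/q$, and $\Phi'$ and $\Phi''$ are bounded on $[-1,1]$ under (B.1). Put
$$b_n=n^{1/4}\,\mathbb E\{\Phi(n^{-1/4})-\Phi(0)\}=O(1).$$
Comparing $\Phi'(0)$ with this difference quotient gives $\|\Phi'(0)-b_n\|_{L^2}\le Cn^{-1/4}$. By Bernstein's inequality, $|\bar\omega|\le n^{-1/2}\log n$ outside an event of probability smaller than any power of $n$. Taylor's formula now gives, uniformly in $z$,
$$\sqrt n\,\|\Phi(\bar\omega)-\Phi(0)-b_n\bar\omega\|_{L^2}\to0.\tag{C.3}$$

*Step 2: contour integrals.* Let $\Pi$ be a vector of fixed length whose coordinates have the form
$$\frac1{2\pi\mathrm ig}\oint_{\mathcal C}\Big(\frac{z-\delta}g\Big)^ju^TG_lv\,dz,\qquad j\in\{0,1\},$$
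with $u$ one of the given directions or $u=v$. These coordinates are real and bounded on $\Omega$.

The linear function $\sqrt n\,\bar\omega$ has $\mathfrak a\le C$, $\mathfrak b=\mathfrak d=0$ and $\mathfrak c^3\le Cn^{-1/2}$. By (C.3), Proposition 4 and Minkowski's inequality, any bounded linear combination of the coordinates of $\sqrt n\,\Pi$ is within $o(1)$ in $L^2$ of a real variable with
$$\mathfrak a\le n^{o(1)},\qquad\mathfrak b+\mathfrak c+\mathfrak d\le n^{-c'}$$
for some $c'>0$. By Lemma 4 it is asymptotically Gaussian.

Along any subsequence on which its variance converges, each coordinate of $\sqrt n(\Pi-\mathbb E_\Omega\Pi)$ thus converges in law together with its second moment. Hence $n\|\Pi-\mathbb E_\Omega\Pi\|^2$ is uniformly integrable.

*Step 3: the terms and the remainders.* By (C.1) and $v^TP(0)v=1$, the variables $g^lu^Tv^{(l)}$ and $g^{l-1}\delta^{(l)}$, $l\ge1$, are fixed polynomials in such a vector $\Pi$. Linearize them at $\mathbb E_\Omega\Pi$. After multiplication by $\sqrt n$, the error is at most $C\sqrt n\|\Pi-\mathbb E_\Omega\Pi\|^2$. This tends to zero in $L^2$, by uniform integrability and the boundedness of $\Pi$ on $\Omega$. The theorem follows for the terms of the expansion.

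Finally, write $r_m=\sum_{l=m+1}^Nv^{(l)}+r_N$. Theorem 2 and $g\ge2C_1$ give
$$\operatorname{sd}_\Omega(\sqrt n\,g^{m+1}u^Tr_N)\le CC_1^{m+1}2^{m-N},$$
with $C$ independent of $N$. The same holds for $\varrho_N/g$. Let $n\to\infty$ and then $N\to\infty$. ∎

### C.3 Proofs of Corollaries 1–3

Let $x$ be a deterministic unit vector. For $e=\{a,b\}$ write $|x|_e=|x_a|+|x_b|$ and
$$\Theta_e=|x_av_b|+|x_bv_a|+n^{-1/2}(|x|_e+|v|_e)+n^{-1},\qquad\text{so that}\quad\sum_e\Theta_e^2\le C.\tag{C.4}$$
By (A.1) and (A.3), the coefficient of $\omega_e$ in $x^T\mathcal E_1v$ is at most $C\min\{\Theta_e,\|v\|_\infty\}$ in modulus. So $x^T\mathcal E_1v$ has variance at most $C/n$, and it is a sum of independent centered variables bounded by $C/(g\sqrt n)$.

**Corollary 1.** Each use of Bernstein's inequality below is made with failure probability $n^{-p-2}$ and followed by a union bound over $i$.

Since $q\ge\log n$, we have $\|Z\|\le C\sqrt{\log n}/q$. Then (B.1) gives $\|\overline W\|\le C$, and
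$$\|\mathcal E-\mathcal E_1\|\le C(\|Z\|+q\|Z\|^2)\le C(\log n)/q .$$
Bernstein's inequality for $x^T\mathcal E_1v$ now gives $|x^T\mathcal Ev|\le C(\log n)/q$. The rows of $Q-\delta^{-1}I=\delta^{-1}(BQ-vv^T)$ have norm at most $\ell/g$. Taking $x$ proportional to each row, we get
$$v^{(1)}_i=\delta^{-1}(\mathcal Ev)_i+O\big(\ell\log n/(gq)\big).$$
Next,
$$(\mathcal Ev)_i=\delta(S_i-1)v_i+S_i(\overline Wv)_i+S_i(B(S-I)v)_i+S_i(\overline W(S-I)v)_i .$$
We show that the last two terms are $O(\ell\log n/q)$.

For the first of them, $(B(S-I)v)_i=-\alpha(BZv)_i+O(qn^{-1/2}\|Z\|^2)$. The linear form $(BZv)_i$ has coefficients $O((|v|_e+n^{-1/2})/n)$, so it is $O((\log n)/n)$.

For the second, split $S-I=(\widetilde S-I)+(S-\widetilde S)$. By (B.3), $\|S-\widetilde S\|_F\le C\sqrt{\log n}/q$. Bernstein's inequality, conditional on $\widetilde S$, gives
$$|(\overline W(S-I)v)_i|\le C\|\widetilde S-I\|\Big(\sqrt{\tfrac{\log n}n}+\frac{\ell\log n}q\Big)+C\ell\|S-\widetilde S\|_F\le\frac{C\ell\log n}q .$$
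Part 2 of Theorem 1, with $m=1$ and $\eta\le2$, now gives (3). ∎

**Corollary 2.** Write
$$u^T\hat v=u^Tv+(Qu)^T\mathcal E_1v+(Qu)^T(\mathcal E-\mathcal E_1)v+u^Tr_1 .$$
By Lemma 3, Theorem 2 and $g\le C_0q$, the last two terms have $\operatorname{sd}_\Omega\le C/(g^2\sqrt n)$. Since $\|\mathcal E_1\|\le Cn$, conditioning on $\Omega$ changes the mean and standard deviation of the linear term by $O(n^{-4})$. This proves the first part of (5).

The independent summands of the linear term are bounded by $C/(g^2\sqrt n)$. Under the stated condition this is $o(\sigma(Qu))$, so the Lindeberg–Feller theorem applies. For the eigenvalue, argue in the same way from $\hat\delta=\delta+v^T\mathcal Ev+\varrho_1$. ∎

**Corollary 3.** Apply Theorem 3 to $\varrho_0$, to $u^Tr_0$, and to $v^Tr_1=v^T\hat v-1$. The last formula follows from $v^Tr_1=-\frac12\|Q\mathcal Ev\|^2+v^Tr_2$ and Theorem 2. ∎

## D Proofs of propositions and key lemmas

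### D.1 Proof of Proposition 1

The variables $(\sum_{j\ge i}\omega_{ij})^2$ are independent over $i$, and by (A.2) they have bounded moments of every order. The same holds with $j<i$ in place of $j\ge i$. Rosenthal's and Markov's inequalities give the second bound in (B.1).

In case (a), we use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). They state that a symmetric matrix with independent centered entries bounded by $\sigma_*$, and with row sums of variances at most $\sigma^2$, has norm above $C\sigma+x$ with probability at most $ne^{-x^2/(C\sigma_*^2)}$. Since $q^2\ge\log n$, this gives $\|\omega\|\le C(r)$, and (B.1) follows. Bernstein's inequality gives $\max_i|Z_i|\le1/2$ when $C_1$ is large.

In case (b), Bernstein's inequality for $\bar d$ gives $L_i\ge d_i+n\theta/(2C_0)$ for all $i$, outside an event of probability smaller than any power of $n$. Since $\Lambda_i\le3C_0^2n\theta$, we get $1+Z_i\ge c_*$. Since $\alpha\ge1/2$, we also get $d_iS_i^2\le Cn\theta$.

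Let $A^+$ and $H^+$ be the strict upper triangles of $A$ and $H$, and put $d=n\max_{i<j}H_{ij}\le C_0n\theta$. Theorem 2.6 of Le et al. (2017) states that, for $r\ge1$ and with probability at least $1-3n^{-r}$, the index set $\{1,\dots,n\}^2$ splits into classes $\mathsf N,\mathsf R,\mathsf C$ such that:

- $\|(A^+-H^+)_{\mathsf N}\|\le Cr^{3/2}\sqrt d$;
- each row of $A^+_{\mathsf R}$ and each column of $A^+_{\mathsf C}$ has at most $32r$ ones;
- $\mathsf R$ meets at most $n/d$ columns, and $\mathsf C$ meets at most $n/d$ rows.

The last property gives $\|H^+_{\mathsf R\cup\mathsf C}\|_F\le\sqrt{2d}$. By Cauchy–Schwarz,
$$\|A^+_{\mathsf R}Sx\|^2\le32r\sum_jd_jS_j^2x_j^2\le Crn\theta\|x\|^2,$$
and $SA^+_{\mathsf C}$ satisfies the same norm bound. Hence $\|S(A^+-H^+)S\|\le C(r)\sqrt{n\theta}$. Add the transpose and the bounded diagonal, and use $r+1$ in place of $r$, to obtain (B.1). ∎

### D.2 Proof of Lemma 2

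We have $y-\tilde y=tG(X-\widetilde X)\tilde y$, with
$$X-\widetilde X=(J-I)\widetilde X+J\widetilde X(J-I)+S(\overline W-\widetilde W)S.\tag{D.1}$$
Note that $\|w\|/\sqrt n\le\Xi_i$. So (B.3) and (A.1) give
$$\Big(\sum_{j\ne i}|J_j^{\pm1}-1|^2[\tilde y]_j^2\Big)^{1/2}\le\frac{C\Xi_i}q,\qquad|J_i-1|=|S_i-1|\le\frac{C\sqrt n\,\Xi_i}q.\tag{D.2}$$
Also $\|\widetilde X\|\le Cq$ and $\|\widetilde X\mathbf e_i\|=\|\widetilde SB\mathbf e_i\|\le Cq/\sqrt n$. We treat coordinate $i$ with this last bound, and use (B.5) for the other coordinates of $\widetilde X\tilde y$. This gives
$$\|t(J-I)\widetilde X\tilde y\|\le C(|t|+g^{-1})\Xi_i,\qquad\|J\widetilde X(J-I)\tilde y\|\le C\Xi_i .$$
The last matrix in (D.1), applied to $\tilde y$, equals
$$\tilde y_i\,S\overline WS\mathbf e_i+\mathbf e_i\Big\{S_i\sum_{j\ne i}\overline W_{ij}\widetilde S_j\tilde y_j+\sum_{j\ne i}(S\overline WS)_{ij}(1-J_j^{-1})\tilde y_j\Big\}.\tag{D.3}$$
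By (B.1) and (D.2), its norm is at most $C(|\tilde y_i|+\Xi_i)$. Since $|\tilde y_i|\le|y_i|+\|y-\tilde y\|$ and $\epsilon$ is small, the first assertion follows.

Next we bound $(\mathcal Ey)_i$ through the decomposition in (B.2). We have $|((S-I)BSy)_i|\le C\Xi_i$ and
$$|(B(S-I)y)_i|\le Cqn^{-1}\|S-I\|_F\|y\|\le Cn^{-1/2}.$$
The number $(S\overline WSy)_i$ differs from coordinate $i$ of (D.3) by at most $C\|y-\tilde y\|$. Thus $|(\mathcal Ey)_i|\le C(\Xi_i+|y_i|)$.

On $\mathcal C$ we have $|z-\delta_j|\ge\frac12\max\{|\delta_j-\delta|,g\}$, so $\|\mathbf e_i^TBR\|\le2|\delta|\ell$. Since $y=R(u+t\mathcal Ey)$, it follows that $|(By)_i|\le C|\delta|\ell$. Insert these bounds in
$$zy_i=gu_i+(By)_i+gt(\mathcal Ey)_i .$$
Divide by $|z|\ge|\delta|/2\ge g/2$ and absorb $C|t||y_i|$ into the left side. This proves the second assertion. ∎

### D.3 Proof of Proposition 2

Let $\mathbb E_i$ integrate over row $i$. The coefficients of $w$ in $\Xi_i$ are independent of that row. On $\Omega_i$ we therefore have $\mathbb E_i\Xi_i^2\le C/n$.

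**(a)** On $\Omega_i$, Rosenthal's inequality gives
$$\mathbb E_i\Xi_i^p\le C\Big(n^{-p/2}+\frac1n\sum_j[\tilde y]_j^p\Big).$$
On $\Omega$,
$$\Big(\frac1n\sum_j[\tilde y]_j^p\Big)^{1/p}\le\Big(\frac1n\sum_j[y]_j^p\Big)^{1/p}+n^{-1/p}\|y-\tilde y\|,$$
and on $\Omega_i\setminus\Omega$ the left side is bounded. Put $\mathsf m=\max_i\|\mathbf 1_\Omega\Xi_i\|_{L^p}$, which is finite. Since $\Omega\subset\Omega_i$, Lemma 2 yields
$$\mathsf m\le C\big\{\|u\|_\infty+\ell+(\epsilon+n^{-1/p})\mathsf m+\mathbb P(\Omega^c)^{1/p}\big\}.$$
So $\mathsf m\le C(\|u\|_\infty+\ell)$. A second use of Lemma 2 proves (a).

**(b)** Take $u=v$, and fix $z$ and $t$. By conditional Bernstein bounds, outside an event of probability $n^{-p-3}$ we have on $\Omega$, for all $i$,
$$\Xi_i\le C\big(\sqrt{(\log n)/n}+\eta\max_j[\tilde y]_j\big).$$
Since $g^{-1}\le|t|$, Lemma 2 gives $\max_j[\tilde y]_j\le C(\ell+|t|\max_j\Xi_j)$. As $\eta|t|=\epsilon$ is small,
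$$\max_i\Xi_i\le C\big(\sqrt{(\log n)/n}+\eta\ell\big).$$
Lemma 2 now gives the bound at this $(z,t)$. On $\Omega$, $Gv$ is $C$-Lipschitz in the arguments of $z-\delta$ and $t$. A grid of $n^2$ points makes the bound uniform.

**(c)** Apply Lemma 2 first to $[y']_i$, and then to $[y]_i$ in the term containing $\Xi_i'$. This gives
$$\Sigma\le C\ell^2+C\epsilon^2\sum_i\mathbb E\mathbf 1_\Omega(u_i^2+\ell^2+\epsilon^2\Xi_i^2)\Xi_i'^2\le C\ell^2+C\epsilon^4\sum_i\mathbb E\mathbf 1_{\Omega_i}\Xi_i^2\Xi_i'^2 .$$
Expand the fourth moments of $w$. The pairings of indices contribute $O(n^{-2})$, and $\mathbb Ew_j^4\le C/n$. So on $\Omega_i$,
$$\mathbb E_i\Xi_i^2\Xi_i'^2\le\frac C{n^2}+\frac Cn\sum_j[\tilde y]_j^2[\tilde y']_j^2 .$$
All these vectors have bounded norm. Hence the last sum is bounded on $\Omega_i$, and on $\Omega$ it is at most
$$C\Big(\sum_j[y]_j^2[y']_j^2+\|y-\tilde y\|^2+\|y'-\tilde y'\|^2\Big).$$
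By Lemma 2, the two squared distances have expectation at most $C(u_i^2+\ell^2)$ on $\Omega$. Summing over $i$, we obtain
$$\Sigma\le C\ell^2+C\epsilon^4\{\Sigma+\ell^2+\mathbb P(\Omega^c)\}.$$
This proves (c) for small $\epsilon$. ∎

### D.4 Proof of Proposition 3

The Efron–Stein inequality states that $\operatorname{var}F\le\sum_e\mathbb E|F-F_e|^2$ whenever $F_e$ does not depend on $\omega_e$. Take $F=\mathbf 1_\Omega u^TGv$ and $F_e=\mathbf 1_{\Omega_e}u^TG^0v$. Then
$$\operatorname{var}_\Omega(u^TGv)\le2\operatorname{var}F\le2\sum_e\mathbb E\mathbf 1_\Omega|u^T(G-G^0)v|^2+Cn^{2-p}.\tag{D.4}$$

Fix $e=\{a,b\}$ and work on $\Omega$. Put $x=G^0u$, $x'=G^0v$ and $[x]_e=[x]_a+[x]_b$. With $J=S(S^0)^{-1}$, the difference $\Delta=X-X^0$ equals
$$(J-I)X^0+X^0(J-I)+(J-I)X^0(J-I)+S(\overline W-\overline W{}^0)S.\tag{D.5}$$
Since $g^{-1}\le\epsilon$, (B.4) and (B.5) give
$$\|(J-I)x\|\le Cq^{-1}|\omega_e|[x]_e,\qquad|(X^0x)_j|\le C(qn^{-1/2}+|\delta|[x]_j).$$
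The same bounds hold for $x'$. With $\|X^0\|\le Cq$, they imply
$$\|\Delta x\|\le C|\omega_e|[x]_e,\qquad\|\Delta x'\|\le C|\omega_e|[x']_e.\tag{D.6}$$

Define
$$T_e(x,x')=[x]_a[x']_b+[x]_b[x']_a+\frac{|\delta|}q[x]_e[x']_e .$$
We bound the four terms of (D.5) between $x^T$ and $x'$. The first contributes at most
$$C|\omega_e|\big\{[x]_e(n^{-1/2}+q^{-1}|\delta|[x']_e)+n^{-1}\big\},$$
and the second is symmetric to it. The third contributes at most $Cq^{-1}\omega_e^2[x]_e[x']_e$. The fourth contributes at most $C|\omega_e|(|x_ax'_b|+|x_bx'_a|)$. Every bracket is at least $n^{-1/2}$, so $|x^T\Delta x'|\le C|\omega_e|T_e(x,x')$.

The resolvent identity reads
$$u^T(G-G^0)v=t\,x^T\Delta x'+t^2(\Delta x)^TG\,\Delta x'.$$
By (D.6) and $|\omega_e|\le C_0/q$, the whole expression is at most $C|\omega_e|T_e(x,x')$ in modulus. Since $x$, $x'$ and $\Omega_e$ are independent of $\omega_e$,
$$\mathbb E\mathbf 1_\Omega|u^T(G-G^0)v|^2\le\frac Cn\mathbb E\mathbf 1_{\Omega_e}T_e(x,x')^2\le\frac Cn\mathbb E\mathbf 1_\Omega T_e(x,x')^2+Cn^{-p}.$$

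It remains to return from $x$ to $y$. By (D.6), $\|y-x\|\le C\epsilon|\omega_e|[x]_e\le[x]_e/(4q)$. Hence $[x]_e\le2[y]_e$ and $[x]_j\le[y]_j+[y]_e/q$. The same holds with primes, so $T_e(x,x')\le CT_e(y,y')$. Proposition 2(c) and (A.3) give
$$\frac1n\sum_e\mathbb E\mathbf 1_\Omega T_e(y,y')^2\le\frac Cn+\frac{C\delta^2}{q^2}\Sigma\le\frac Cn+\frac{C\delta^2\ell^2}{q^2}\le\frac Cn .$$
Insert this in (D.4). ∎

### D.5 Proof of Lemma 3

Let $f=x^T(\mathcal E-\mathcal E_1)v$. Efron–Stein and the fundamental theorem of calculus give
$$\operatorname{var}f\le\frac Cn\sum_e\sup_{|s|\le C_0/q}\mathbb E|(\partial_ef)^{e\to s}|^2 .$$
Fix $e=\{a,b\}$ and hold $\omega_e=s$ in what follows. Put
$$\chi_i(x)=\varphi'(Z_i)((B+\overline W)Sx)_i+\alpha(Bx)_i .$$
Differentiating, we find
$$|\partial_ef|\le|S_aS_b-1|(|x_av_b|+|x_bv_a|)+\frac Cq\sum_i\Big(\mathbf 1_{i\in e}+\frac1n\Big)\big(|x_i\chi_i(v)|+|v_i\chi_i(x)|\big).\tag{D.7}$$

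The variables $qZ_i$ and the row norms of $\omega$ have bounded moments of every order. Since $\varphi'(0)=-\alpha$, both $(\varphi'(Z_i)+\alpha)(Bx)_i$ and $(B(S-I)x)_i$ have $L^2$ norm at most $C/\sqrt n$.

Consider $(\overline WSx)_i$. The entry held fixed contributes at most $Cq^{-1}\mathbf 1_{i\in e}|x|_e$. A random diagonal entry contributes at most $C/\sqrt n$ in $L^2$. In the remaining sum, denoted $\sum'$, replace $S_j$ by $\widetilde S_j$. By independence, the new sum has $L^2$ norm at most $C/\sqrt n$. By (B.3), the replacement costs at most
$$Cq^{-1}\Big({\sum}'w_j^2|x_j|+\|w\|^2/\sqrt n\Big),$$
which also has $L^2$ norm at most $C/\sqrt n$. Hence
$$\|\chi_i(x)\|_{L^2}\le C(n^{-1/2}+q^{-1}\mathbf 1_{i\in e}|x|_e),$$
and likewise for $v$.

Insert this in (D.7), and use $\|S_aS_b-1\|_{L^2}\le C/q$ and $\|v\|_\infty\le Cq/\sqrt n$. We obtain $\|\partial_ef\|_{L^2}\le C\Theta_e/q$. The lemma follows from (C.4). ∎

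### D.6 Proof of Lemma 4

Assume $\mathbb EF=0$. Obtain $\omega^\rho$ from $\omega$ by keeping each coordinate with probability $\rho$ and otherwise resampling it, independently. Let $\mathcal P$ be the orthogonal projection on $\mathcal H$ that centers each component. For bounded $\Psi$, differentiating $\mathbb EF(\omega^\rho)\Psi(\omega)$ in $\rho$ gives
$$\mathbb EF\Psi=\int_0^1\mathbb E\langle\mathcal PDF(\omega^\rho),D\Psi(\omega)\rangle\,d\rho .$$
Put $T_\rho=\langle\mathcal PDF(\omega^\rho),\mathcal PDF(\omega)\rangle$. The choice $\Psi=F$ gives $\operatorname{var}F=\int_0^1\mathbb ET_\rho\,d\rho$.

Now take $\Psi=e^{\mathrm i\lambda F}$ with $0\le\lambda\le1$. Then $D_e\Psi=\mathrm i\lambda\Psi D_eF+O(|D_eF|^2)$. By Hölder's inequality, $\phi(\lambda)=\mathbb Ee^{\mathrm i\lambda F}$ satisfies
$$|\phi'(\lambda)+\lambda\operatorname{var}(F)\phi(\lambda)|\le\sup_\rho\operatorname{sd}(T_\rho)+C\mathfrak c^3.\tag{D.8}$$

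The variable $T_\rho$ is a function of the independent pairs $(\omega_h,\omega_h^\rho)$. Replacing $\omega_h$ by $s'$ changes $\mathcal PDF$ by $\mathcal P\mathcal K_{\cdot h}(\cdot,s')$. So resampling one pair changes $T_\rho$ by two terms that are linear in such increments, and by one inner product of two increments. For every $f\in\mathcal H$,
$$\sum_h\int|\langle\mathcal K_{\cdot h}(\cdot,s'),f\rangle|^2\,\mu_h(ds')\le\|\mathcal K\|^2\|f\|^2 .$$
Efron–Stein and Cauchy–Schwarz therefore give $\operatorname{var}T_\rho\le C(\mathfrak a^2\mathfrak b^2+\mathfrak d^4)$. Integrating (D.8) with the factor $e^{\lambda^2\operatorname{var}(F)/2}$ proves the lemma. ∎

### D.7 Proof of Proposition 4

Write $Y\prec Y'$ if, for all $c,r>0$, we have $|Y|\le n^cY'$ with probability at least $1-n^{-r}$ for large $n$, uniformly in the indices. All quantities below are bounded by fixed powers of $n$. So a deterministic bound in this sense passes to moments with a loss of $n^{o(1)}$.

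*Step 1: basic bounds.* Let $U=(I,X/q)$, an $n\times2n$ matrix. Let $U_a=(\mathbf e_a,X\mathbf e_a/q)$, and for a set $e$ of nodes let $U_e$ collect the $U_a$ with $a\in e$. Let $\mathcal N=\{G_0,\dots,G_l,X/q\}$. By Proposition 1, $U$ and the matrices in $\mathcal N$ have norm $\prec1$. Define
$$Y_a=\sum_{j\le l}\|U_a^TG_ju\|,\qquad Y_a'=\sum_{j\le l}\|U_a^TG_jv\|,\qquad\Gamma_{ac}=\mathbf 1_{a=c}+\sum_{N\in\mathcal N}\|U_a^TNU_c\|.$$
Put $Y_e=\sum_{a\in e}Y_a$ and $\Gamma_{eh}=\sum_{a\in e,\,c\in h}\Gamma_{ac}$. Proposition 2(a) with arbitrary exponent, (B.5), and Cauchy's formula in $t$ give
$$\max_aY_a\prec\kappa,\qquad\max_aY'_a\prec n^{-1/2}.\tag{D.9}$$

Let $\rho_e=|s-\omega_e|\le C$, $\rho_h=|s'-\omega_h|\le C$ and $m_e=n^{-1}+\omega_e^2$. Then $\int\rho_e^2\,d\mu_e\le Cm_e$, and Bernstein's inequality gives $\sum_{e\ni a}m_e\prec1$. The norm bounds give $\sum_aY_a^2\prec1$ and $\sum_c\Gamma_{ac}^2\prec1$. Hence
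$$\sum_em_eY_e^2\prec1,\qquad\max_h\sum_em_e\Gamma_{eh}^2\prec1.\tag{D.10}$$

*Step 2: expanding the differences.* In the frozen model, changing $\omega_e$ multiplies $S$ by a diagonal matrix $J_e$. The matrix $J_e-I$ is supported on $e$ and has size $O(\rho_e/q)$. As in (D.5), the change in $X$ has the form
$$\Delta_e=U_eC_eU_e^T,\qquad\|C_e\|\le C\rho_e,\tag{D.11}$$
where $C_e$ depends only on $\omega$, $e$ and $s$. Call any matrix of this form an *$e$-factor*.

If $e$ and $h$ are disjoint, changing both entries changes $X$ by
$$\Delta_e+\Delta_h+(J_e-I)X(J_h-I)+(J_h-I)X(J_e-I).$$
Each of the last two matrices consists of an $e$-factor and an $h$-factor with $X/q$ between them. Now expand $G_l=R(\mathcal ER)^l$. Both $D_eF$ and $\mathcal K_{eh}$ become sums of a bounded number of words
$$\sqrt n\,(G_ju)^T\Delta^{(1)}N^{(1)}\Delta^{(2)}\cdots\Delta^{(r)}(G_{j'}v),\qquad N^{(i)}\in\mathcal N.\tag{D.12}$$
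For $D_eF$, every $\Delta^{(i)}$ is an $e$-factor. For $\mathcal K_{eh}$, both kinds of factor occur.

Each switch between the two kinds contributes a block $U_e^TNU_h$ or its transpose, of norm at most $\Gamma_{eh}\prec1$. With (D.9), this gives
$$|D_eF|\prec\rho_eY_e,\qquad|\mathcal K_{eh}|\prec\rho_e\rho_h(Y_e+Y_h)\Gamma_{eh}.\tag{D.13}$$

The second bound also holds when $e\ne h$ intersect. In that case the change in $X$ is $U_{e\cup h}C(s,s')U_{e\cup h}^T$, where $C(s,s')$ and its first two derivatives are bounded. The change in $F$ is a polynomial in $C(s,s')$ with coefficients $\prec Y_e+Y_h$. Integrate its mixed derivative and note that $\Gamma_{eh}\ge1$.

By (D.9), (D.10) and (D.13), we have $\|DF\|^2\prec1$ and $\sum_e\int|D_eF|^3d\mu_e\prec\kappa$. They also give
$$\|\mathcal K_{\cdot h}(\cdot,s')\|^2\prec\kappa^2,\qquad\sum_h\int\|\mathcal K_{\cdot h}(\cdot,s')\|^2\mu_h(ds')\prec\sum_{e,h}m_em_h(Y_e^2+Y_h^2)\Gamma_{eh}^2\prec1.$$
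This proves the bounds on $\mathfrak a$, $\mathfrak c$ and $\mathfrak d$.

*Step 3: the operator norm.* Up to exchanging $e$ and $h$, a word (D.12) with exactly one switch has the form
$$\sqrt n\,f_e(s)^T(U^TNU)f'_h(s').$$
Here $f_e(s),f'_h(s')\in\mathbb C^{2n}$ are supported on the coordinates belonging to $e$ and $h$, respectively, and
$$\|f_e(s)\|\prec\kappa\rho_e,\qquad\|f'_h(s')\|\prec n^{-1/2}\rho_h.$$
The vector $f_e$ does not depend on $(h,s')$, and $f_h'$ does not depend on $(e,s)$. So this formula defines a kernel for all pairs $(e,h)$.

For $\Psi\in\mathcal H$, Cauchy–Schwarz gives
$$\Big\|\sum_e\int\Psi_ef_e\,d\mu_e\Big\|^2\prec\kappa^2\sum_a\Big(\sum_{e\ni a}m_e\Big)\Big(\sum_{e\ni a}\|\Psi_e\|^2\Big)\prec\kappa^2\|\Psi\|^2 ,$$
on an event that does not depend on $\Psi$. The same holds for $f'$ with $n^{-1/2}$ in place of $\kappa$. Thus each of these kernels has operator norm $\prec\kappa$.

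Subtract them from $\mathcal K$. On disjoint pairs, only words with at least two switches remain. On intersecting pairs, including $e=h$, we have $\Gamma_{eh}\ge1$. In both cases the remaining kernel is $\prec\kappa\rho_e\rho_h\Gamma_{eh}^2$. Its bilinear form at $\Psi,\Psi'\in\mathcal H$ is therefore
$$\prec\kappa\sum_{e,h}\|\Psi_e\|\|\Psi'_h\|\sqrt{m_em_h}\,\Gamma_{eh}^2\le\kappa\Big(\sum_{e,h}\|\Psi_e\|^2m_h\Gamma_{eh}^2\Big)^{1/2}\Big(\sum_{e,h}\|\Psi'_h\|^2m_e\Gamma_{eh}^2\Big)^{1/2}.$$
By (D.10) this is $\prec\kappa\|\Psi\|\|\Psi'\|$. Hence $\|\mathcal K\|\prec\kappa$, which proves the bound on $\mathfrak b$. ∎
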